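# Latent Conjunctive Bayesian Networks without Pure Items: Error-Correcting Codes and Identifiable Tests of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent conjunctive Bayesian network (LCBN) of Lee and Gu describes a hierarchy of $K$ skills with only $K$ parameters. Its identifiability theory does not yet benefit from this parsimony: it requires a known $\mathbf Q$-matrix with a dedicated item for every skill. We remove both requirements for the LCBN-based DINA model. Associate with each skill the set of items that depend on it. Suppose these sets have at least three elements and form a code correcting one asymmetric error. We prove that the number of skills, their item sets, and all mastery, slipping and guessing probabilities are then generically identifiable among all LCBNs with no more skills. The hierarchy is identifiable exactly when it is the inclusion order of the item sets. The coding condition is necessary and sufficient for the model and all its submodels to be generically identifiable. Within the class of such designs with full column rank, identifiability is strict. As a consequence, $(1+o(1))\log_2K$ items can identify $K$ skills, which is asymptotically optimal.

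## 1 Introduction

Cognitive diagnostic models explain test responses by binary latent skills, called attributes. A $\mathbf Q$-matrix records which attributes each item requires, and an attribute hierarchy records which attributes are prerequisites for others. In the DINA model (Junker and Sijtsma, 2001), a student answers an item correctly when all its attributes are mastered, apart from slips and guesses that occur at unknown rates.

The central assumption in the identifiability theory of this model is *completeness*. Every attribute must have a pure item, one that requires nothing beyond that attribute and its prerequisites. When the latent distribution is unstructured, completeness is necessary for identifying it (Gu and Xu, 2019, 2023). A test for $K$ skills therefore needs at least $K$ items, including items that isolate each skill. Such items are often hard to write.

Lee and Gu (2023) replaced the unstructured distribution by a conjunctive Bayesian network, which has one parameter per attribute. They proved identifiability by embedding their model in the unstructured one, so their theorem still needs a known and complete $\mathbf Q$-matrix. This leaves a basic question. Does the conjunctive structure allow one to learn skills, and their hierarchy, from tests that could not otherwise reveal them?

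We show that it does, and that the gain can be exponential. Completeness is replaced by a condition on pairs of attributes, which says that their item sets form an error-correcting code. Under this condition the model is generically identifiable even when $K$, $\mathbf Q$, the hierarchy and all noise rates are unknown. The condition exactly characterizes the designs that are identifiable and remain so whenever attributes are removed. For example, seven items identify a hierarchy of fifteen skills with 16,385 permissible patterns.

Section 2 sets up the model and reviews related results. Section 3 states the identifiability theorems. Sections 4 and 5 give consequences for estimation and test design, and Section 6 discusses limitations. The proofs are in the Supplementary Material that follows the references.

## 2 Latent Conjunctive Bayesian Networks and Their Item Sets

### 2.1 The LCBN-based DINA model

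Let $\mathbf R\in\{0,1\}^J$ be the responses, $\boldsymbol\alpha\in\{0,1\}^K$ the attributes, and $\mathbf Q=(q_{j,k})$ a binary $J\times K$ matrix without zero rows. A hierarchy $\mathcal E$ is a strict partial order on $[K]$, where $k\to\ell$ means that $k$ is a prerequisite for $\ell$. Write $\mathcal A(\mathcal E)$ for the set of patterns that respect it. We call $(\mathbf Q,\mathcal E)$ a *design*.

In an LCBN, attribute $k$ is mastered with probability $t_k\in(0,1)$ when all its prerequisites are mastered, and is not mastered otherwise. The ideal response to item $j$ is $\xi_j=\prod_k\alpha_k^{q_{j,k}}$. Given $\boldsymbol\alpha$, the responses are independent, with
$$\mathbb P(R_j=1\mid\boldsymbol\alpha)=g_j+d_j\xi_j,\qquad d_j=1-s_j-g_j>0 .$$
Here $s_j$ and $g_j$ are the slipping and guessing probabilities.

### 2.2 Item sets and separated designs

The *item set* of attribute $k$ is
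$$e_k=\{j:\ q_{j,k}=1,\text{ or } q_{j,\ell}=1\text{ for some }\ell\text{ with }k\to\ell\}.$$
These are the column supports of the densified $\mathbf Q$-matrix of Gu and Xu (2023). If $\eta_k\sim\mathrm{Bernoulli}(t_k)$ are independent, then $\alpha_k=\eta_k\prod_{\ell\to k}\eta_\ell$ follows the LCBN. Hence
$$\xi_j=\prod_{k:\,j\in e_k}\eta_k . \tag{1}$$
The response distribution thus depends on the design only through its item sets. We use three conditions.

- **(A1)** $|e_k|\ge3$ for every $k$.
- **(A2)** $\max\{|e_k\setminus e_\ell|,\ |e_\ell\setminus e_k|\}\ge2$ for all $k\ne\ell$.
- **(A3)** For $k\ne\ell$, $e_\ell\subseteq e_k$ only if $k\to\ell$.

A design is *separated* if it satisfies (A1) and (A2). Condition (A2) says that an item set can still be recognized after one of its elements is deleted. This is the definition of a code correcting one asymmetric error (Varshamov and Tenengolts, 1965). The converse of (A3) always holds, so (A3) says that the hierarchy is the inclusion order.

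**Example 1.** Let $J=7$. Take as item sets the set $[7]$, the seven lines
$$124,\quad 235,\quad 346,\quad 457,\quad 156,\quad 267,\quad 137$$
of the Fano plane, and the seven complements of these lines. They are the nonzero words of the Hamming code, so the design is separated, with $K=15$. It satisfies (A3) for the hierarchy in which the first attribute is a prerequisite for the other fourteen. There are $2^{14}+1$ permissible patterns, and each item requires eight attributes.

### 2.3 Comparison with existing results

Suppose there is no hierarchy and $\mathbf Q$ consists of an identity block and a remainder $\mathbf Q^*$. Then (A1) and (A2) say that each attribute is measured at least three times and that $\mathbf Q^*$ has distinct columns. Together with completeness, these are the necessary and sufficient conditions of Gu and Xu (2019, 2021) for the unstructured DINA model. Separation is therefore their condition with completeness removed.

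Incomplete designs were studied by Gu and Xu (2020) for known $\mathbf Q$, and by Lin and Xu (2026) for unknown $\mathbf Q$ and given $K$. These papers allow more general latent distributions than we do. They identify the latent proportions only after grouping the patterns with equal ideal responses. Under (A1)–(A3) we recover $K$ and the proportion of every pattern.

Representation (1) is a binary version of the shock model of Marshall and Olkin (1967), and its product form underlies the algebraic analysis of Beerenwinkel et al. (2007). Without response noise it is binary independent component analysis, whose identifiability was proved by Nguyen and Zheng (2011). Unknown guessing rates destroy the product form of the moments, and they are the main difficulty here. For the related noisy-OR networks, Halpern and Sontag (2013) learn parameters on suitable known graphs. Jernite et al. (2013) learn the graph when each latent variable is singled out by a quartet of observed variables.

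## 3 Identifiability of LCBNs without Pure Items

Primes denote an alternative model on the same items. Two models *coincide* if $K'=K$ and, after relabeling the attributes, $e'_k=e_k$ for all $k$ and $(\boldsymbol t',\boldsymbol s',\boldsymbol g')=(\boldsymbol t,\boldsymbol s,\boldsymbol g)$.

**Definition 1.** A design is *generically identifiable* if the following holds for all $\boldsymbol t$ outside a null set and for all $\boldsymbol s,\boldsymbol g$. Every LCBN-based DINA model with $K'\le K$ and the same response distribution coincides with the given model.

The alternative $\mathbf Q$-matrix and hierarchy are arbitrary in this definition. Our main result is the following.

**Theorem 1.** *Every separated design is generically identifiable. More precisely, there is a nonzero polynomial $\phi$ with the following property. Let $\phi(\boldsymbol t)\ne0$, let $\boldsymbol s,\boldsymbol g$ be arbitrary, and let an alternative model have the same response distribution. If $K'\le K$, or if the alternative design is separated, then the two models coincide.*

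*If in addition (A3) holds, then $\mathcal E'\subseteq\mathcal E$, with equality whenever $|\mathcal A(\mathcal E')|\le|\mathcal A(\mathcal E)|$.*

The last clause is identifiability of the hierarchy in the sense of Lee and Gu (2023, Definition 1), up to labels. Condition (A3) is necessary for it. If (A3) fails, the inclusion order produces the same item sets from the same $\mathbf Q$, with fewer permissible patterns.

Some restriction on the alternative is also unavoidable. Suppose item $j$ lies only in $e_k$ and $g_j>0$. A small decrease of $g_j$ can then be offset by adding an attribute with item set $e_k\setminus\{j\}$.

We next show in what sense separation is the exact condition. A *submodel* keeps a nonempty subset of the attributes, sets $t_k=1$ for the others, and drops the items that lie in no remaining item set. It is again an LCBN-based DINA model. Such reductions arise in practice: Lee and Gu refit their model after merging attributes whose estimated $t_k$ is close to one.

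**Theorem 2.** *For an arbitrary $\mathbf Q$-matrix and hierarchy, the following are equivalent.*

1. *The design is separated.*
2. *Every submodel, including the full model, is generically identifiable.*
3. *In every submodel, the map from $(\boldsymbol t,\boldsymbol s,\boldsymbol g)$ to the response distribution has an injective differential at every point.*
4. *In every submodel with one or two attributes, this differential is injective at some point.*

Thus a local check on pairs of attributes guarantees global uniqueness for the whole network at generic parameters. Under a rank condition, the exceptional set of parameters disappears.

**Theorem 3.** *Consider two models with separated designs whose densified $\mathbf Q$-matrices have full column rank. If their response distributions are equal, then they coincide. This holds at all parameter values and for all $K,K'$.*

Theorem 3 needs no pure items either. It applies, for instance, to the seven Fano lines of Example 1.

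The proofs are in Sections S.2–S.4. We divide the items according to whether the alternative guessing rate is larger, smaller or unchanged. A correlation inequality shows that any change forces many special item sets to exist, and counting them gives Theorem 3. For Theorem 1, non-identifiability on an open set forces one model to be tangent to the other. The signs in the tangency equations then lead to a contradiction.

## 4 Estimation under Unknown $K$, $\mathbf Q$ and $\mathcal E$

Suppose we observe $N$ independent students. For $\kappa\le2^J$, let $\ell_\kappa$ be the maximal log likelihood over all families of $\kappa$ item sets and all parameters with $0\le t_k\le1$ and $0\le g_j\le1-s_j\le1$. Choose $\widehat K$ to minimize $-2\ell_\kappa+\kappa\log N$. Estimate the item sets and parameters by a corresponding maximizer, and the hierarchy by the inclusion order.

**Theorem 4.** *Assume (A1)–(A3), $\phi(\boldsymbol t)\ne0$, and $s_j,g_j>0$ for all $j$. With probability tending to one, $K$, the item sets and the hierarchy are recovered exactly, up to labels. The estimator of $(\boldsymbol t,\boldsymbol s,\boldsymbol g)$ is asymptotically normal at rate $\sqrt N$, with covariance equal to the inverse Fisher information of the true design.*

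The consistency theorems of Lee and Gu assume a known $\mathbf Q$-matrix and a convergence rate for the likelihood. Theorem 4 needs neither, although its estimator requires an exhaustive search.

## 5 Application to the Design of Short Tests

The *2-dimension* $\dim_2(\mathcal E)$ is the least $n$ for which there are distinct sets $u_1,\dots,u_K\subseteq[n]$ with $u_\ell\subsetneq u_k$ exactly when $k\to\ell$ (see Trotter, 1975). It determines the required test length up to a constant factor.

**Proposition 1.**

*(a) Every test that identifies $\mathcal E$ and $\boldsymbol t$ has at least $\dim_2(\mathcal E)$ items. For every $\mathcal E$, some test with at most $2\dim_2(\mathcal E)+3$ items satisfies (A1)–(A3).*

*(b) For the empty hierarchy, and for the hierarchy with one common prerequisite and no other relations, some test with*
$$J=\log_2K+\tfrac32\log_2\log_2K+O(1)$$
*items satisfies (A1)–(A3). Every generically identifiable design has $J>\log_2K$.*

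By comparison, completeness forces $J\ge K$ for every hierarchy.

## 6 Discussion

The conjunctive structure changes what a test can identify. Pure items become unnecessary, and the number of identifiable skills can be exponential in the number of items.

The results have three limitations. First, they concern population quantities. A test with fewer than $K$ items cannot distinguish all individual profiles. Second, separation is necessary for all submodels to be identifiable, but not for a single model. Lee and Gu show that a linear hierarchy can be identified with one item per intermediate attribute, which violates (A2), so Theorem 1 does not contain their theorem. Third, we do not know whether the exceptional set in Theorem 1 is ever nonempty. Deciding this, and finding an efficient algorithm for separated designs, are natural next problems.

# Supplementary Material

Section S.1 computes the differential of the model. Section S.2 compares two representations of one distribution and proves Theorem 3. Section S.3 proves Theorem 1, and Section S.4 proves the remaining results. We abbreviate $e\cup\{j\}$ and $e\setminus\{j\}$ to $e\cup j$ and $e\setminus j$.

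## S.1 Moments and derivatives

Three operations preserve the response distribution and $\boldsymbol g$ while lowering $K$:

- deleting an empty item set;
- merging two equal item sets and multiplying their parameters $t_k$;
- deleting an item set $e_k=\{j\}$ and replacing $d_j$ by $t_kd_j$.

We may therefore work with *reduced models* $(H,\theta)$. Here $H$ is a family of distinct subsets of $[J]$, called *members*, each of size at least two. It is convenient to allow
$$\theta=(\boldsymbol t,\boldsymbol g,\boldsymbol d)\in(0,1)^H\times\mathbb R^J\times(0,\infty)^J .$$
Then $P_\theta$ is the signed measure of mass one with moments $\mathbb E\prod_{j\in A}R_j=\mathbb E\prod_{j\in A}(g_j+d_j\xi_j)$, where $\xi_j=\prod_{e\ni j}\eta_e$.

The covariance of two responses is positive if some member contains both items, and is zero otherwise. A separated family covers $[J]$, so any family representing the same distribution does too. All families below cover $[J]$.

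Encode $A\subseteq[J]$ by $y_j=\mathbb 1(j\notin A)$, and put $y^S=\prod_{j\in S}y_j$. Every function $f$ of $A$ has a unique expansion $\sum_S[f]_S\,y^S$. Setting the variables outside $S$ to zero does not change $[f]_S$. With $x_e=(1-t_e)/t_e>0$, we have
$$T(A):=\mathbb E\prod_{j\in A}\xi_j=\prod_{e\in H}t_e(1+x_ey^e).$$
As in the $T$-matrix method (Xu, 2017), we shift the responses by the guessing rates.

**Lemma S.1.** *Reduced models with $P_\theta=P_{\theta'}$ and $\boldsymbol g=\boldsymbol g'$ are equal.*

*Proof.* Compare coefficients in
$$\log\mathbb E\prod_{j\in A}(R_j-g_j)=\sum_j(1-y_j)\log d_j+\sum_{e\in H}(1-y^e)\log t_e. \tag{S.1}$$
∎

At a fixed $\theta$, define the *transform* of a signed measure $v$ by the invertible linear map
$$\widehat v(A)=\frac1{T(A)}\sum_{\boldsymbol r}v(\boldsymbol r)\prod_{j\in A}\frac{r_j-g_j}{d_j}.$$
The transform of $P_\theta$ is $1$. The transforms of its derivatives with respect to $t_e$, $d_j$ and $g_j$ are, respectively,
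$$\frac{1-y^e}{t_e},\qquad\frac{1-y_j}{d_j},\qquad\frac{1-y_j}{d_j}\prod_{e\ni j}(1+x_ey^{e\setminus j}). \tag{S.2}$$

Call a set $Z$ *free* if $|Z|\ge2$ and $Z\notin H$. Let $w_j(U)$ be the sum of $\prod_{e\in\mathcal F}x_e$ over all families $\mathcal F$ of members that each contain $j$ and have union $U$. Let $v$ be the derivative of $P_\theta$ in a direction with guessing components $\dot g_j=d_jb_j$. By (S.2), for every free $Z$,
$$[\widehat v]_Z=\Lambda_b(Z):=\sum_{j\notin Z}b_jw_j(Z\cup j)-\sum_{j\in Z}b_jw_j(Z). \tag{S.3}$$
We say that $j$ *contributes* at $Z$ if its term is nonzero. This means that $b_j\ne0$ and that $Z\cup j$ is a union of members containing $j$.

**Lemma S.2.** *Let $H$ be separated, and let $I\subseteq[J]$ be disjoint from $\operatorname{supp}b$. If some member meets $\operatorname{supp}b$ and avoids $I$, then $\Lambda_b(Z)\ne0$ for some free $Z$ that avoids $I$. Moreover, $\theta\mapsto P_\theta$ has an injective differential everywhere.*

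*Proof.* Take such a member $e$ of least size, an item $j\in e\cap\operatorname{supp}b$, and $Z=e\setminus j$. Separation makes $Z$ free, and $j$ contributes at $Z$. If $j'$ contributes, then $Z\cup j'$ is a union of members of size at least $|e|$. Hence $j'\notin Z$ and $Z\cup j'\in H$, so $j'=j$ by (A2). This proves the first claim.

Taking $I=\varnothing$ shows that a direction in the kernel of the differential has $b=0$. Its other components vanish because the functions $1-y^e$ and $1-y_j$ are linearly independent. ∎

## S.2 Two representations of one distribution, and proof of Theorem 3

Fix reduced models $(H,\theta)$ and $(H',\theta')$ with $P_\theta=P_{\theta'}$ and $\boldsymbol g\ne\boldsymbol g'$. Put $c_j=(g'_j-g_j)/d_j$, and define
$$D^+=\{j:c_j>0\},\qquad D^-=\{j:c_j<0\},\qquad D=D^+\cup D^-,\qquad O=[J]\setminus D.$$
Since $g_j+d_j\mathbb E\xi_j=\mathbb ER_j>g'_j$, we have
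$$c_j<\mathbb E\xi_j\le t_e\qquad\text{whenever }j\in e\in H. \tag{S.4}$$

Among the sets $e\cap O$, with $e\in H\cup H'$ meeting $D$, choose one that is minimal under inclusion and call it $B$. Define
$$\mathcal W=\{u\subseteq D:\ u\ne\varnothing,\ B\cup u\in H\},$$
and define $\mathcal W'$ from $H'$ in the same way. Their elements are called *words*. By minimality, every member of either family that lies in $B\cup D$ and meets $D$ is the union of $B$ and a word.

An item is *active* if it lies in a word of $\mathcal W$. Two distinct items are *adjacent* if they lie in a common word of $\mathcal W$.

**Lemma S.3.**

*(i) Using $\mathcal W'$ instead of $\mathcal W$ gives the same active items and adjacent pairs. In particular, some item is active.*

*(ii) Let $S$ be an adjacent pair or, if $B\ne\varnothing$, a set consisting of one active item. There are $v\in\mathcal W$ and $u\in\mathcal W'$ with*
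$$S\subseteq v\subseteq S\cup D^-,\qquad S\subseteq u\subseteq S\cup D^+ .$$

*(iii) Two distinct items with a common neighbor are adjacent.*

*Proof.* Multiply the common measure by $\prod_{i\in O\setminus B}(R_i-g_i)$, normalize, and keep only the items in $B\cup D$. In both representations this removes exactly the members that meet $O\setminus B$. If $B\ne\varnothing$, fix $\beta\in B$. Two items of $D$ now have positive covariance exactly when they share a word. An item of $D$ has positive covariance with $\beta$ exactly when it lies in a word. If $B=\varnothing$, every word has at least two items. This proves (i).

For (ii), let $\{a,p\}$ be the pair $S$, or $S\cup\beta$ if $|S|=1$. Reweight further by $\prod_{i\in D^-\setminus\{a,p\}}(R_i-g'_i)$. In the primed representation this removes the members meeting $D^-\setminus\{a,p\}$. So the word $u$ exists provided that the covariance of $R_a$ and $R_p$ remains positive.

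In the unprimed representation, the reweighting replaces the product law of the remaining $\eta_e$ by a law $\nu$ with relative density proportional to
$$\prod_{i\in D^-\setminus\{a,p\}}(\xi_i+|c_i|).$$
Each factor is a constant times $\exp(\gamma_i\xi_i)$ with $\gamma_i>0$, and $\xi_i$ is a product of coordinates. Hence $\nu$ is strictly positive and log-supermodular. The same is true of the law of the other coordinates when some coordinates are fixed at one. The FKG inequality (Fortuin et al., 1971) states that increasing functions are nonnegatively correlated under any such law.

Let $e$ be a remaining member containing $a$ and $p$. Both $\xi_a$ and $\xi_p$ vanish when $\eta_e=0$. Applying FKG conditionally on $\eta_e=1$ gives
$$\mathbb E_\nu\xi_a\xi_p\ \ge\ \frac{\mathbb E_\nu\xi_a\,\mathbb E_\nu\xi_p}{\nu(\eta_e=1)}\ >\ \mathbb E_\nu\xi_a\,\mathbb E_\nu\xi_p. \tag{S.5}$$
This yields $u$. Exchanging the two models yields $v$.

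For (iii), let $a$ and $p$ be adjacent to $j$. By symmetry between the models, assume $j\in D^-$. Define $\nu$ as above, and let $\nu_0$ be the law obtained by omitting the factor for $j$. Then $\nu$ is a mixture, with positive weights, of $\nu_0$ and $\nu_1=\nu_0(\cdot\mid\xi_j=1)$. Under both laws, $\xi_a$ and $\xi_p$ are nonnegatively correlated.

The argument for (S.5), applied under $\nu_0$ to the pairs $\{a,j\}$ and $\{p,j\}$, shows that both means are strictly larger under $\nu_1$ than under $\nu_0$. By the law of total covariance, the covariance under $\nu$ is positive. Hence some word of $\mathcal W'$ contains $a$ and $p$. ∎

**Lemma S.4.** *If $H$ is separated and $a$ is the only active item, then $B$ and $B\cup a$ both belong to $H'$.*

*Proof.* We have $\mathcal W=\mathcal W'=\{\{a\}\}$, so $|B|\ge2$ and $B\notin H$. Suppose $B\notin H'$. Remove the members meeting $O\setminus B$, as in the last proof. The guessing rates agree on $B$. Comparing the coefficient of $y^B$ in (S.1) for the marginal law on $B$ therefore gives $t_{B\cup a}=t'_{B\cup a}=:t$.

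Let $h$ be the mean of $R_a$ after further reweighting by $\prod_{j\in B}(R_j-g_j)$. Then $h=g_a+d_a=g'_a+d'_a$. Before this last reweighting, the mean of $R_a$ is
$$(1-t)g_a+th=(1-t)g'_a+th.$$
Thus $g_a=g'_a$, contradicting $a\in D$. ∎

**Proof of Theorem 3.** By Lemma S.1 it suffices to rule out $\boldsymbol g\ne\boldsymbol g'$. By Lemma S.3(iii), the active items split into classes of mutually adjacent items, and each word lies within one class. Let $V$ be a class, with $m=|V\cap D^-|$ and $n=|V\cap D^+|$. The indicator vectors of the sets $B\cup u$, $u\subseteq V$, span a space of dimension at most $m+n+1$. So each model has at most $m+n+1$ words in $V$.

Suppose $m,n\ge1$. We claim that for each $\tau\subseteq V\cap D^+$ with $|\tau|\le1$, the words $v\in\mathcal W$ in $V$ with $v\cap D^+=\tau$ cover $V\cap D^-$. This follows directly from Lemma S.3(ii), except when $\tau=B=\varnothing$. In that case $m\ge2$, since otherwise the lemma produces a member of size two. We may then apply it to pairs in $V\cap D^-$.

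By (A2), at most one of the $n+1$ sets $\tau\cup(V\cap D^-)$ belongs to $\mathcal W$. Hence $m\ge2$, and these covers use at least $2n+1$ words. Lemma S.3(ii) supplies one further word for each pair in $V\cap D^+$. Therefore
$$2n+1+\binom n2\le m+n+1,$$
which gives $m\ge n$. Exchanging the models gives $n\ge m+\binom m2>m$, a contradiction.

So $m=0$ or $n=0$. By Lemma S.3(ii), in one of the models every pair in $V$ is a word, and so is every single item of $V$ if $B\ne\varnothing$. Separation forces $B\ne\varnothing$ and $|V|=1$. By (A2) there is only one such class. Lemma S.4 now contradicts (A2) for $H'$. ∎

## S.3 Proof of Theorem 1

We keep the notation of Section S.2. Up to and including Proposition S.7, assume that $H$ is separated and that the following holds.

**(T)** *For each $e'\in H'$, the derivative $\partial P_{\theta'}/\partial t'_{e'}$ equals a directional derivative of $P_\theta$ with $\dot g_j=0$ for all $j\in O$.*

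Deducing generic uniqueness from tangency is a familiar strategy for tensor decompositions (Chiantini and Ottaviani, 2012). Here we analyze the tangency through signs.

### S.3.1 The tangency equations

Let $e'=B\cup u\in H'$ with $u\subseteq D$. Let $P_0$ be the primed law given $\eta'_{e'}=0$, so that
$$P_0=P_{\theta'}-t'_{e'}\,\partial P_{\theta'}/\partial t'_{e'}.$$
Under $P_0$, the items in $e'$ are independent guesses with means $g'_j$, and the other items keep their joint law. Its transform at $\theta$ is therefore
$$\frac{T(A\setminus e')}{T(A)}\prod_{j\in A\cap e'}c_j
= y^B\prod_{j\in u}\bigl(c_j+(1-c_j)y_j\bigr)\prod_{\substack{e\in H\\ e\cap u\ne\varnothing}}\frac{1+x_ey^{e\setminus(B\cup u)}}{1+x_ey^{e\setminus B}}. \tag{S.6}$$
Let $L$ be the function multiplying $y^B$, divided by its nonzero value at $y=0$. By (T) and (S.3), there is a vector $b$ supported in $D$ such that
$$[y^BL]_Z=\Lambda_b(Z)\qquad\text{for all free }Z. \tag{S.7}$$
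Both $L$ and $b$ depend on $u$. For $z\in D$, put $\ell_z=[L]_{\{z\}}$. The following facts hold for distinct $z,z'\in D$.

- **(F1)** $\ell_z<0$ on $u\cap D^-$, and $\ell_z>0$ on $u\cap D^+$. For $z\notin u$ we have $\ell_z\ge0$, with strict inequality if some $v\in\mathcal W$ meets $u$ and has $v\setminus u=\{z\}$.
- **(F2)** Let $\{z,z'\}\notin\mathcal W$. Then $[L]_{\{z,z'\}}$ equals $\ell_z\ell_{z'}$ if the pair meets $u$, and is nonnegative otherwise.
- **(F3)** Let $\{z,z'\}\notin\mathcal W$. At most one $j$ has $\{z,z',j\}\in\mathcal W$. The coefficient $[L]_{\{z,z'\}}$ is a positive multiple of $b_j$ if such a $j$ exists, and is zero otherwise.
- **(F4)** Let $B\ne\varnothing$ and $\{z\}\notin\mathcal W$. At most one $j$ has $\{z,j\}\in\mathcal W$. The number $\ell_z$ is a positive multiple of $b_j$ if such a $j$ exists, and is zero otherwise.
- **(F5)** If $\{j\}\in\mathcal W$, then $b_jx_{B\cup j}=1$.

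For $z\in u$, formula (S.6) gives $1+\ell_z=t_{B\cup z}/c_z$ if $\{z\}\in\mathcal W$, and $1+\ell_z=1/c_z$ otherwise. The signs on $u$ follow from (S.4). When the variables in $u$ are zero, $L$ is a product of factors $1+x_ey^S$. This gives the assertions of (F1) and (F2) outside $u$. Now let the pair in (F2) meet $u$, and set all other variables to zero. No factor of (S.6) then involves both variables, so the coefficient factors.

Facts (F3)–(F5) are (S.7) at $Z=B\cup\{z,z'\}$, $Z=B\cup z$ and $Z=B$. These sets are free under the stated assumptions, and every member involved lies in $B\cup D$ and so comes from a word. Condition (A2) gives the uniqueness of $j$. It also excludes a contribution in (F3) from two words $\{z,j\}$ and $\{z',j\}$.

### S.3.2 The structure of the words

**Lemma S.5.**

*(a) If $B=\varnothing$, there is a three-item word $C\in\mathcal W$ with $C\subseteq D^-$, all of whose two-item subsets belong to $\mathcal W'$.*

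*(b) If $B\ne\varnothing$, the words of $\mathcal W$ are pairwise disjoint and have at most two items. At most one has a single item. Every nonempty subset of a word of $\mathcal W$ belongs to $\mathcal W'$.*

*Proof.* (a) Words of $\mathcal W$ have at least three items, and two triples in $\mathcal W$ share at most one item. Given an adjacent pair, choose $u\in\mathcal W'$ containing it. Facts (F1)–(F3) show that the pair lies in a triple of $\mathcal W$.

Suppose $a\in D^-$ and $p\in D^+$ are adjacent, and let $\{a,p,q\}$ be their triple. By Lemma S.3(ii), choose $u\in\mathcal W'$ containing $a,p$ with $u\cap D^-=\{a\}$. Then $\ell_a\ell_p<0$, so $b_q<0$. Every pair avoiding $a$ has a nonnegative coefficient in $L$, by (F1) and (F2). A second triple through $q$ would avoid $a$, and so would contradict (F3).

The only neighbors of $q$ are therefore $a$ and $p$, and $\{a,p,q\}$ is the only word of $\mathcal W$ containing $q$. But Lemma S.3(ii) gives a word of $\mathcal W$ that contains $a,q$ and avoids $p$. This contradiction shows that no item of $D^-$ is adjacent to an item of $D^+$.

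An adjacent pair within $D^+$ would now be a word of $\mathcal W$ by Lemma S.3(ii), contrary to (A1). So all active items lie in $D^-$. The same lemma then puts every adjacent pair in $\mathcal W'$, and any triple of $\mathcal W$ serves as $C$.

(b) Call a word of $\mathcal W$ with at most two items a *block*. By (A2), blocks are disjoint and at most one has a single item. Each active item $z$ lies in a block, by (F1) and (F4) for a word $u\in\mathcal W'$ containing $z$. Write $z^*$ for the partner of $z$ in a two-item block. For every $u$, the sign of $b_{z^*}$ is that of $\ell_z$ by (F4), and $b$ is positive on a one-item block by (F5).

Suppose $a\in D^-$ is adjacent to an item $p$ in another block. Choose $u\in\mathcal W'$ with $\{a,p\}\subseteq u\subseteq\{a,p\}\cup D^+$. Among active items, $b$ can be negative only at $a^*$ or $p^*$.

There is a pair with one item in each of the two blocks whose coefficient in $L$ is negative. If $p\in D^+$, take $\{a,p\}$. If $p\in D^-$, we may assume by symmetry that $p^*$ exists. Then $\ell_{p^*}>0$ by (F1), and we take $\{a,p^*\}$. By (F3), this pair extends to a three-item word of $\mathcal W$ by an item $j$ with $b_j<0$. Since $j$ lies in one of the two blocks, this word contains a two-item block, contrary to (A2).

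Thus an active $a\in D^-$ can be adjacent only to $a^*$. If $a^*$ exists, then $\{a,a^*\}$ is the only word of $\mathcal W$ containing $a$, and Lemma S.3(ii) with $S=\{a\}$ gives $a^*\in D^-$. An active $p\in D^+$ therefore has no neighbor in $D^-$, and the same lemma gives $\{p\}\in\mathcal W$. There is at most one such $p$, so it has no neighbors at all.

It follows that every word of either model lies within a block. The last assertion follows from Lemma S.3(ii), because two-item blocks lie in $D^-$. ∎

### S.3.3 Isolation

**Lemma S.6.** *Let $C$ be the triple in Lemma S.5(a), or any word of $\mathcal W$ in Lemma S.5(b). Then $e_0=B\cup C$ is the only member of $H$ that meets $C$.*

*Proof.* In case (b), we prove the lemma first for the one-item word, if there is one. When $|C|=2$, let $C_1$ be that word if it exists, so that $B\cup C_1$ is the only member meeting $C_1$. In all other cases put $C_1=\varnothing$.

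Suppose that another member meets $C$. We use (S.7) for sets $u\subseteq C$ with $|u|=\max(|C|-1,1)$, all of which belong to $\mathcal W'$. For such a $u$, facts (F1)–(F5) show that $b$ is nonzero throughout $C$. Put $G=\operatorname{supp}b\setminus C_1$, so that $C\subseteq G\subseteq D$.

The left side of (S.7) vanishes unless $Z\supseteq B$. Lemma S.2, with $I=\{i\}$ for each $i\in B$, therefore shows that every member meeting $G$ contains $B$.

Call a member $f\ne e_0$ *extra* if it meets $G$, and put $Y(f)=f\setminus e_0$. This set is nonempty, because no word of $\mathcal W$ is a proper subset of $C$. Let $\mu$ be the least size of $Y(f)$ over extra members.

Extra members avoid $C_1$. Every set $Z$ used below lies in an extra member and is not contained in $e_0$. Hence the item of $C_1$ cannot contribute at $Z$, and all contributing items lie in $G$.

*Step 1. An extra member $f$ with $|Y(f)|=\mu$ avoids $G\setminus C$.*

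Otherwise choose a counterexample with $|f\cap C|$ least, and take $j\in f\cap(G\setminus C)$.

If $\mu=1$, then $(f\cap C)\cup j$ is a word. In case (a) it shares at least two items with $C$, contrary to (A2). In case (b) it is disjoint from $C$, so it is a one-item word other than $C$ and $C_1$, which is impossible. Hence $\mu\ge2$.

Take the free set $Z=f\setminus j$. It has $\mu-1\ge1$ items outside $e_0$. When the variables outside $Z$ are zero, all factors of $L$ from extra members equal one. So $L$ then depends only on the variables in $C$, and the left side of (S.7) is zero.

If $j'$ contributes at $Z$, then $Z\cup j'$ contains an extra member $f'\ni j'$. By the definition of $\mu$, we must have $j'\notin Z\cup C$ and $Y(f')=(Z\setminus e_0)\cup j'$. Minimality of $|f\cap C|$ gives $f'=Z\cup j'$, so $j'=j$ by (A2). The right side of (S.7) is thus $b_jw_j(f)\ne0$. This contradiction proves Step 1.

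It follows that $\mu$ is attained by a member meeting $C$, and so does not depend on $u$. Choose a member $e$ meeting $C$ with $|Y(e)|=\mu$ and, subject to this, with $S=e\cap C$ of least size. Put $Y=Y(e)$, fix $i\in S$, and take the free set $Z=e\setminus i$.

*Step 2. For each permitted $u$, we have $\Lambda_b(Z)=b_iw_i(e)\ne0$.*

Suppose that $j'\ne i$ contributes. If $j'\in C$, then $Z\cup j'$ contains an extra member $f\ni j'$ with $Y(f)=Y$. Minimality of $|S|$ forces $f=Z\cup j'$, contrary to (A2).

If $j'\notin C$, Step 1 shows that $j'\notin Y$ and that every member $f$ with $j'\in f\subseteq Z\cup j'$ has $Y(f)=Y\cup j'$. The sets $f\cap C$ have union $S\setminus i$, which has at most two elements. So either one such $f$ equals $Z\cup j'$, or two of them meet $C$ in different single items. Both possibilities contradict (A2).

*Step 3. Equation (S.7) fails at $Z$ for a suitable $u$.*

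Set the variables outside $Z$ to zero, so that in particular $y_i=0$. An extra member $f$ can then affect $L$ only if $Y(f)=Y$. There are three cases.

- Let $|C|=1$, and take $u=C$. The left side is $x_e$. By (F5), the right side is $b_ix_e(1+x_{e_0})=x_e(1+1/x_{e_0})$, which is larger.
- Let $|C|=2$, or let $|C|=3$ and $|S|\ge2$. By (A2) and minimality of $|S|$, the member $e$ is the only one that meets $C$ and has outside part $Y$. Take $u=C\setminus i$. The factor of $e$ in (S.6), if present, equals one because $y_i=0$. So the left side is zero, while the right side is not.
- Let $C=\{i,p,q\}$ and $S=\{i\}$, and take $u=\{i,p\}$. The variables in $u$ are zero, so the left side is nonnegative. Since $C\subseteq D^-$, we have $\ell_p<0<\ell_q$. Thus $b_i<0$ by (F2) and (F3), and the right side is negative.

Each case is a contradiction. ∎

### S.3.4 Completion of the proof

**Proposition S.7.** *If $H$ is separated, $\boldsymbol g\ne\boldsymbol g'$ and (T) holds, then $H'$ is not separated, and the differential of the primed model at $\theta'$ is not injective.*

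*Proof.* By Lemmas S.4 and S.5, there is a word $C\in\mathcal W$ of one of the following types.

| Type | Sets $u\subseteq C$ known to satisfy $B\cup u\in H'$ |
|---|---|
| $B=\varnothing$, $C$ has three items | its three pairs |
| $B\ne\varnothing$, $C$ has two items | its three nonempty subsets |
| $B\ne\varnothing$, $C$ consists of the only active item | $\varnothing$ and $C$ |

In each case $H'$ violates (A1) or (A2).

Consider the primed derivatives with respect to the listed $t'_{B\cup u}$ and with respect to $g'_j,d'_j$ for $j\in C$. There are $9$, $7$ and $4$ of them in the three cases.

Let $m(A)=\mathbb E\prod_{j\in A}R_j$. In either model, the derivatives of $m$ with respect to the two parameters of item $j$ span the same space as $\mathbb 1(j\in A)\,m(A)$ and $\mathbb 1(j\in A)\,m(A\setminus j)$. So (S.2) also describes the span of the primed item derivatives.

By (S.2), (S.6) and Lemma S.6, the transforms of all the derivatives considered lie in the span of
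$$1,\qquad y_j\ \ (j\in C),\qquad y^{B\cup S}\ \ (S\subseteq C).$$
They also vanish at $A=\varnothing$, because derivatives have total mass zero. The resulting spaces have dimensions $7$, $6$ and $3$. The derivatives are therefore linearly dependent. ∎

**Proof of Theorem 1.** We use four standard facts (van den Dries, 1998).

- Projections of semialgebraic sets are semialgebraic.
- Such a projection has a semialgebraic section.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

Let $H$ be the true family. Fix a reduced family $H'$ that is separated or has $|H'|\le|H|$. Let $\mathcal N$ be the set of $\theta$ for which some $\theta'$ satisfies $P_{\theta'}=P_\theta$ and $\boldsymbol g'\ne\boldsymbol g$. This set is semialgebraic. Applying the same increasing affine change of each $R_j$ to both models preserves these two properties, and such changes act transitively on $(\boldsymbol g,\boldsymbol d)$. Hence membership in $\mathcal N$ depends only on $\boldsymbol t$.

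Suppose that $\mathcal N$ has an interior point. Then on some open set there is a $C^1$ map $\theta'=\sigma(\theta)$ with $P_{\theta'}=P_\theta$, for which the signs of $\boldsymbol g'-\boldsymbol g$ are constant and not all zero. Thus
$$dP_\theta=dP_{\theta'}\circ d\sigma ,$$
and $d\sigma$ preserves the components $\dot g_j$ for $j\in O$.

If $|H'|\le|H|$, then injectivity of $dP_\theta$ (Lemma S.2) makes $d\sigma$ invertible and $dP_{\theta'}$ injective. The directions $(d\sigma)^{-1}(\partial/\partial t'_{e'})$ verify (T). This contradicts Proposition S.7.

If $H'$ is separated, the directions $d\sigma(\partial/\partial t_e)$ verify (T) with the two models exchanged. Proposition S.7 then says that $H$ is not separated, again a contradiction.

So $\mathcal N$ has empty interior. There are finitely many families $H'$, so one nonzero polynomial $\phi(\boldsymbol t)$ vanishes on all these sets.

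Now let $\phi(\boldsymbol t)\ne0$, and reduce an alternative of the kind allowed in the theorem. We obtain $\boldsymbol g'=\boldsymbol g$, and Lemma S.1 gives $H'=H$ and $\theta'=\theta$. No reduction step can have occurred: a separated model admits none, and if $K'\le K$ a step would leave fewer than $K$ members. Hence the models coincide.

Finally, $k\to\ell$ in $\mathcal E'$ implies $e_\ell\subseteq e_k$, so (A3) gives $\mathcal E'\subseteq\mathcal E$. A partial order is determined by its permissible patterns, so a proper suborder has strictly more of them. ∎

## S.4 Proofs of Theorems 2 and 4 and Proposition 1

**Proof of Theorem 2.** Separation passes to submodels. So statement 1 implies 2 by Theorem 1, and implies 3 by Lemma S.2. Clearly 3 implies 4. If a differential is nowhere injective, the constant rank theorem gives fibers of positive dimension on an open set of parameters. Hence 2 implies 4.

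It remains to show that 4 fails when the design is not separated. If $|e_k|\le2$, the submodel on attribute $k$ has $1+2|e_k|$ parameters, more than the $2^{|e_k|}-1$ free probabilities. If (A1) holds and (A2) fails, consider the submodel on an offending pair $e,f$.

- If $e=f$, the two $t$-derivatives are proportional.
- If $f=e\cup j$ with $j\notin e$, the $g_j$-derivative has transform proportional to $(1-y_j)+x_f(y^e-y^f)$. This lies in the span of $1-y_j$, $1-y^e$ and $1-y^f$.
- If $e=S\cup i$ and $f=S\cup j$ with distinct $i,j\notin S$, then the transforms of the $g_i$- and $g_j$-derivatives are both multiples of $1-y^S$, modulo the $t$- and $d$-derivatives.

In each case the derivatives are dependent at every point. ∎

**Proof of Theorem 4.** Consider a point of one of the compact parameter spaces, with $\kappa\le K$, that gives the true distribution. It cannot have $d_j=0$, or $t_k=0$ with $e_k\ne\varnothing$, because some item would then be independent of all the others. Attributes with $t_k=1$ or $e_k=\varnothing$ can be deleted. By Theorem 1, the point is the true model up to labels.

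By compactness, every other family with $\kappa\le K$ stays at a positive total variation distance from the true distribution. Pinsker's inequality shows that it loses order $N$ in log likelihood. A family with $\kappa>K$ gains at most as much as the saturated multinomial model, which is $O_p(1)$, and pays an additional penalty of at least $\log N$. So the true family is selected with probability tending to one, and (A3) gives the hierarchy.

Within that family, the true parameter is an interior point and is the only point of the compact space giving the true distribution. All response probabilities are positive, and the Jacobian has full rank by Lemma S.2. These are the conditions of Birch (1964) for the multinomial maximum likelihood estimator to be asymptotically normal with inverse Fisher covariance. ∎

**Proof of Proposition 1.** (a) Identifying $\boldsymbol t$ requires distinct item sets. Identifying the hierarchy then requires (A3), as noted after Theorem 1. Hence $J\ge\dim_2(\mathcal E)$.

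Conversely, take sets $u_k$ attaining the 2-dimension. Replace each ground element by two items, and add three items common to all the sets. Use the resulting sets as the columns of $\mathbf Q$. They equal their own item sets and satisfy (A1)–(A3).

(b) Following Graham and Sloane (1980), group the $\lfloor J/2\rfloor$-subsets of $[J]$ by the sum of their elements modulo $J$. Two sets in one group cannot differ by a single exchange. So for $J\ge6$, each group is separated and has no inclusions. Some group has at least
$$\frac1J\binom J{\lfloor J/2\rfloor}\ \ge\ c\,\frac{2^J}{J^{3/2}}$$
sets, for an absolute constant $c>0$. This is at least $K$ for the stated $J$. Choose $K$ of these sets and drop any unused items. For a common prerequisite, choose $K-1$ of them together with $[J]$.

Finally, generic identifiability requires $K+2J\le2^J-1$ by a dimension count, so $J>\log_2K$. ∎
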